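\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsf{BAND-SAMPLE}}

\begin{document}

\title{The Throughput Cost of Low Delay, Polynomial-time Scheduling
in Frequency-agile Multi-radio Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a frequency-agile network, each node has $K$ radios and chooses among many bands that
differ in range, data rate and availability. Known low delay MAC schedulers for such
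networks guarantee a fraction of the maximum throughput that does not improve with $K$.
We determine how much throughput must be lost, for single-hop traffic with bounded i.i.d.\
arrivals and isotropic propagation in every band. Assuming $\mathrm{NP}\ne\mathrm{RP}$, the
least worst-case loss of a polynomial-time scheduler whose expected backlog is polynomial
at all times is $\Theta(1/\sqrt K)$ in three-dimensional space. In the plane we determine
it up to a factor $\bO(\log^{3/4}2K)$, with the same exponent. The upper bound comes from
a synchronous distributed MAC that uses node positions, shared randomness and one control
mini-slot per slot. Without knowing the arrival rates, it supports a fraction
$(1-\epsilon)(1-\sqrt{2/(\pi K)})$ of the stability region. After a warm-up, every expected
queue length is $\bO(1/\epsilon)$, whatever the network size, the node density and the
numbers of bands and radios. The warm-up and the local computation are polynomial in the
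number of bands and the maximum degree, for fixed $\epsilon$. We also show that nodes with
limited communication, which start out knowing only their own bands, cannot avoid a
transient backlog that grows with the number of bands.
\end{abstract}

\section{Introduction}

Unlicensed spectrum is scattered over a wide range of frequencies, and a frequency-agile
radio can move between its fragments from one time-slot to the next. The fragments are not
interchangeable. Each has its own range and data rates, and a node may be barred from some
of them. A MAC scheduler has to choose non-interfering links in each of $M$ bands, while no
node may use more than its $K$ radios.

Chatterjee, Deb, Nagaraj and Srinivasan~\cite{cdns} formulated low delay scheduling for
these networks. They asked for a scheduler whose overhead does not grow with $M$, $K$ or the
network size, whose backlog is $\bO(H)$ for $H$ communicating pairs, and whose throughput
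loss under isotropic propagation is small. Their \textsf{MAXIMAL-GAIN} algorithm has a
backlog bound proportional to $MH$. Its guaranteed fraction of the stability region depends
on the topology and is at most $1/5$.

They justify some loss by the impossibility theorem of Shah, Tse and
Tsitsiklis~\cite{stt}. That theorem concerns general interference graphs, and it does not
settle the isotropic case. In single-band geometric networks of bounded density, low delay
is compatible with any throughput fraction below one~\cite{jungshah,shahshin}. In a
frequency-agile network every band is still geometric. The bands are tied together only by
the radios that they share.

{\bf Design goal:} We want to know what this coupling costs. {\em With $K$ radios per node
and any number of isotropic bands, what is the best throughput guarantee of a low delay,
polynomial-time scheduler, and can a distributed MAC attain it?}

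{\bf Our approach:} For the scheduler, we impose the radio constraint only on average and
sample each band independently. A node then receives $K\pm\bO(\sqrt K)$ requests and refuses
a fraction $\bO(1/\sqrt K)$ of them. Most of the work goes into showing that no efficient
coordination between bands does much better. Geometry is the obstacle here, because a
scheduler can rearrange a band inside a region and pay only along the boundary. We build
networks in which such rearrangements do not help. The analysis balances volume
fluctuations against boundary area, as in the Imry--Ma argument for disordered
magnets~\cite{imryma}, and this is where the dimension enters.

\subsection{Our Contributions}

All results are for the model of Section~\ref{sec:model}.

\begin{enumerate}
\item {\em A low delay MAC whose loss vanishes with $K$} (Theorem~\ref{thm:alg}). Given
synchronization, positions, shared randomness and a control band, \alg\ supports a
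fraction $(1-\epsilon)\gamma_K$ of the stability region, where
\begin{equation}\label{eq:gamma}
\gamma_K=1-\frac{2K^Ke^{-K}}{K!}\ \ge\ \max\Big\{\frac14,\ 1-\sqrt{\frac{2}{\pi K}}\Big\}.
\end{equation}
It uses one mini-slot per slot. After a warm-up, the expected backlog of each pair is
$\bO(b/\epsilon)$, where $b$ bounds the link rates and the arrivals per slot.

\item {\em A matching limit on throughput} (Theorem~\ref{thm:hard}). Unless
$\mathrm{NP}=\mathrm{RP}$, every polynomial-time scheduler with polynomial backlog loses a
fraction $\Omega(K^{-1/2})$ in space, and $\Omega(K^{-1/2}\log^{-3/4}2K)$ in the plane, in
the worst case. This holds for every $K\ge1$, even for centralized schedulers.

\item {\em The warm-up cannot be removed} (Theorem~\ref{thm:warm}). Suppose that nodes
initially know only their own bands and exchange $B$ bits per slot. At any fixed fraction
of the stability region, the worst-case peak backlog is $\Omega(MH/B)$ once $M/B$ is large.
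\end{enumerate}

\section{Related Work}

Max-weight scheduling is throughput optimal~\cite{te} but NP-hard to implement. For a
single band, spatial partitioning gives low delay with arbitrarily small loss on geometric
graphs~\cite{jungshah,shahshin}. Under primary interference, arbitrarily small loss is
possible with constant overhead~\cite{sbs}. For many heterogeneous channels, Lin and
Rasool~\cite{linrasool} guarantee a fraction $1/(\beta+2)$, where $\beta$ is the
interference degree. Much sharper delay results are known for a single multi-channel
cell~\cite{ji}, where there is no spatial reuse.

The one-slot problem has also been studied. Simon~\cite{simon} gives constant-factor
algorithms for cellular channel assignment, and an approximation scheme when the number of
channels is fixed. Cheng et al.~\cite{cheng} prove NP-hardness of exact multi-radio
scheduling and give an approximation scheme in their model. Hoefer et al.~\cite{hkv} round
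linear programs for spectrum auctions with conflict graphs. We know of no earlier work that
determines the optimal loss as a function of $K$ when the bands are arbitrarily many and
their availability varies between nodes.

Our scheduler combines known tools: grid shifting~\cite{hm}, independent rounding of a
configuration linear program~\cite{fgms}, and contention resolution
schemes~\cite{cvz,yan,ks}. The constant $K^Ke^{-K}/K!$ also governs the approximability of
multi-coverage~\cite{barman}, whose hard instances have no geometry. Our reduction amplifies
the hardness of set splitting with a sign matrix, an idea of Charikar, Newman and
Nikolov~\cite{cnn}. The new ingredient is Lemma~\ref{lem:signs}, which keeps the
amplification when the variables may change value from place to place. Its proof uses
Gaussian measure in the manner of~\cite{gian} and, in the plane, the Leighton--Shor
theorem~\cite{ls} in the form given by Ding and Wirth~\cite{dw}. Theorem~\ref{thm:warm} is
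a reduction from set disjointness, as are the lower bounds for distributed matching
in~\cite{hrvz}.

\section{Preliminaries}\label{sec:model}

\subsection{Network Model}

We use the model of~\cite{cdns} with isotropic propagation. Nodes are points of $\R^d$,
$d\in\{2,3\}$, and each has $K$ radios. Band $j\in\{1,\dots,M\}$ has a range $R_j$. Each node
has a list of permitted bands. Traffic flows over $H$ ordered node pairs, called {\em hops}.

\begin{definition}[Links and schedules]
A hop $h$ and a band $j$ form a {\em link} $l=(h,j)$ if both ends of $h$ are permitted to use
$j$ and are within distance $R_j$ of each other. The link has a rate
$r_l\in\{1,\dots,b\}$. Two links on band $j$ {\em interfere} if an end of one is within
$R_j$ of an end of the other. A {\em schedule} is a set of pairwise non-interfering links in
which every node appears at most $K$ times.
\end{definition}

Every hop has at least one link. A schedule offers hop $h$ a service $D_h$ equal to the total
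rate of its scheduled links. The {\em stability region} $\Lambda$ is the convex hull of these
service vectors. It is closed under decreasing coordinates within $\R_+^H$.

The arrival vectors $A(t)\in\{0,\dots,b\}^H$ are i.i.d.\ over slots, with mean $\lambda$.
Queues start empty and follow
\[
q_h(t+1)=[q_h(t)+A_h(t)-D_h(t)]^+ .
\]
We write $Q_{tot}(t)=\sum_hq_h(t)$.

\subsubsection*{Control model}
The following assumptions concern only our scheduler. Nodes are synchronized. All of them
can signal on a control band of range $R_0\ge\max_jR_j$, whose graph has degree at most
$\Delta$. In a mini-slot a node may broadcast $\bO(1)$ words, where a word holds an
identifier, a coordinate or a packet count. Messages are lost only through collisions. As a
one-time operation, the control graph is colored with $\Delta^2+1$ colors so that nodes
within two hops differ. A node knows its position, color, hops and links, the ranges, and
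$M,K,b,\Delta$. All nodes read a common random string. No node knows $\lambda$.

\subsection{Scheduling Problem}

\begin{definition}[Efficient scheduler]
Fix $K$ and $d$. A randomized scheduler is {\em efficient with loss $\eta$} if the following
holds for every network and every arrival process with $\lambda\in(1-\eta)\Lambda$. Let $s$ be
the length of the description of the network, with $b$ in unary. The schedule of slot $t$ is
computed in expected time $\mathrm{poly}(s,t)$, and
$\sup_t\Ex Q_{tot}(t)\le\mathrm{poly}(s)$. We denote by $\eta_d^*(K)$ the infimum of such
$\eta$.
\end{definition}

Requiring the backlog bound at all times, as in~\cite{stt}, prevents a scheduler from hiding
an exponential computation in its initial transient. Our problem is to find $\eta_d^*(K)$, and
to attain its order with constant overhead and $\bO(H)$ long-run backlog.

\section{The \alg\ Scheduler}

\subsection{Intuition and Algorithm Overview}

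Fix $\epsilon\in(0,1)$ and let $N=\lceil18/\epsilon\rceil$. For $R>0$ and a shift
$s\in\{0,\dots,N-1\}$, the grid $\Gamma(R,s)$ consists of the hyperplanes on which some
coordinate lies in $4R(s+N\Z)$. It divides $\R^d$ into half-open cubes of side $4NR$. A hop of
length at most $R$ is {\em cut} if one of its ends is within $R$ of a hyperplane. We use three
properties.

\begin{itemize}
\item[(G1)] A hop is cut for at most $d$ shifts. Indeed, its projection on an axis, widened by
$R$ on both sides, contains at most one multiple of $4R$.
\item[(G2)] An uncut hop lies in one cube, and uncut hops in different cubes are more than $R$
apart.
\item[(G3)] A cube splits into $(8N)^d$ subcubes of diameter less than $R$.
\end{itemize}

We apply the grids at two levels. The grids $\Gamma(R_0,s)$ make communication local. A
{\em region} of shift $s$ is a connected component of the control graph induced on one cube of
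$\Gamma(R_0,s)$, together with its uncut hops. Each node is in $N$ regions. By (G3), a region
has at most
\[
n=(8N)^d\Delta(\Delta+1)
\]
nodes and at most $n$ hops. Inside a region, band $j$ uses its own grids $\Gamma(R_j,\cdot)$.
This keeps the computation polynomial however much the ranges differ.

Put $\zeta=\epsilon/(48n)$. Time is divided into epochs of
$T=\lceil C_0M(nb/\epsilon)^4\rceil$ slots, where $C_0$ is a large absolute constant.

\medskip\hrule\smallskip
\noindent{\bf Algorithm} \alg
\smallskip\hrule\smallskip
\begin{enumerate}
\item {\em Measure.} In epoch $e$, each hop records its average arrival rate $\hat\lambda_h$.
\item {\em Share.} In epoch $e+1$, the positions, links, rates and measurements of each region
are flooded within that region. The colors take turns in using the single mini-slot of each
slot.
\item {\em Plan.} For each of its regions, a node solves the program $\mathrm{LP}(x)$ below,
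by a fixed deterministic method, with
\[
x_h=\gamma_K^{-1}(1+\epsilon/2)(\hat\lambda_h+2\zeta).
\]
\item {\em Transmit.} In each slot of epoch $e+2$, fresh common random bits select a uniform
shift $s$. Every region of shift $s$ runs \textsf{DRAW} on its plan, again with fresh common
bits, and activates the resulting links. A region with no feasible plan is idle.
\end{enumerate}
\smallskip\hrule\medskip

A region has $\bO(nM)$ words of data. So Step~2 can be done in $n$ rounds of
$\bO(NnM\Delta^2)$ mini-slots, and it fits in an epoch because $N\Delta^2\le n$. All nodes of
a region compute the same links in Step~4. Hops in different regions of one shift are more
than $R_0$ apart, so the union of their schedules is a schedule.

\subsection{Computing a Schedule in a Region}

For each band $j$, shift $s'$ and cube of $\Gamma(R_j,s')$, consider the sets of pairwise
non-interfering, uncut band-$j$ links of the region in that cube. By (G3) such a set has at
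most $(8N)^d$ links, so there are at most $(n+1)^{(8N)^d}$ sets. A {\em plan} is a
probability distribution on each of these families.

A plan defines a random non-interfering set $I_j$ on band $j$: choose $s'$ uniformly, sample
one set in each cube, and take the union. For $l=(h,j)$, the probability
$y_l=\Pr(l\in I_j)$ is linear in the plan. The program $\mathrm{LP}(x)$ asks for a plan with
\begin{equation}\label{eq:lp}
\sum_{l\text{ at }v}y_l\le K\quad\text{for every node }v,\qquad
\sum_{l\text{ on }h}r_ly_l=x_h\quad\text{for every hop }h.
\end{equation}

To enforce the radio constraint we use the following result of Kashaev and
Santiago~\cite[Theorem~2.1, Proposition~2.1]{ks}. Let a random set contain each $j$
independently with probability $p_j$, where $\sum_jp_j\le K$. There is a polynomial-time
randomized rule that keeps at most $K$ of its elements, such that each $j$, given that it is
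present, is kept with probability at least $1-K^Ke^{-K}/K!$.

\medskip\noindent\textsf{DRAW}: Sample $I_1,\dots,I_M$ independently. Each node applies the
rule to the set of bands $j$ for which it appears in $I_j$. Activate a link of $I_j$ if both
its ends keep $j$.

\begin{lemma}\label{lem:region}
Let $\Lambda'$ be the stability region of the hops of a region. If $x\in(1-d/N)\Lambda'$, then
$\mathrm{LP}(x)$ is feasible. From any solution, \textsf{DRAW} produces a schedule with
\[
\Ex D_h\ge\gamma_Kx_h,\qquad \Ex D_h^2\le bx_h+x_h^2 .
\]
\end{lemma}

\begin{proof}
Take a random schedule $S$ with mean service $x/(1-d/N)$. For each band, shift and cube, use
the law of the restriction of $S$ to the uncut links there. By (G1),
$(1-d/N)\Pr(l\in S)\le y_l\le\Pr(l\in S)$. So the node constraints hold and hop $h$ gets at
least $x_h$. Deleting its links with a suitable probability gives equality.

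Links at one node on one band interfere. Hence node $v$ appears in $I_j$ with probability
$\sum y_l$, summed over its band-$j$ links, and these events are independent over $j$. By
\eqref{eq:lp} the rule applies. The other bands are independent of $I_j$, so its guarantee for
$j$ at $v$ is unchanged if we condition on which link of $I_j$ contains $v$. A union bound over
the two ends shows that $l$ is activated with probability at least $\gamma_Ky_l$. Finally,
$D_h$ is at most the total rate of the links of $h$ in $\bigcup_jI_j$. This is a sum of
independent variables in $[0,b]$ with total mean $x_h$, so its variance is at most $bx_h$.
\end{proof}

\subsection{Throughput and Delay Guarantee}

\begin{theorem}\label{thm:alg}
In the control model of Section~\ref{sec:model}, \alg\ uses one mini-slot per slot. For fixed
$\epsilon$, its computation at a node is polynomial in $M$, $\Delta$, $b$ and the word length.
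There are an absolute constant $C$ and a time $t_0=\bO(Tnb/\epsilon^2)$ such that, if
$\lambda\in(1-\epsilon)\gamma_K\Lambda$, then every hop satisfies
\begin{enumerate}
\item[(i)] $\Ex q_h(t)\le Cb/\epsilon$ for all $t\ge t_0$;
\item[(ii)] $\Ex q_h(t)\le Cb/\epsilon+4bT$ for all $t$.
\end{enumerate}
Both $T$ and $t_0$ are polynomial in $M,\Delta,b,1/\epsilon$ and do not depend on the network
size.
\end{theorem}

The proof is in Appendix~\ref{app:alg}.

\begin{remark}[Comparison with other algorithms]
For $K=1,2,4,16$, the value of $\gamma_K$ is about $0.26$, $0.46$, $0.61$, $0.80$. The
guarantees of \textsf{MAXIMAL-GAIN}~\cite{cdns} and of~\cite{linrasool} are at most $1/5$ and
$1/3$, whatever the value of $K$. Compared with~\cite{cdns}, the long-run backlog bound has no
factor $M$, and the overhead falls from $\bO(\log^2\Delta)$ mini-slots to one. On the other
hand, those algorithms apply to general graphs, need no positions, and compute very little.
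Our running time is a polynomial of degree $\bO(\epsilon^{-d})$.
\end{remark}

\section{Limits on Throughput and Delay}

\subsection{Throughput Loss}

Let $\phi_3(K)=1$ and $\phi_2(K)=(\log 2K)^{3/4}$.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that, for every $K\ge1$ and $d\in\{2,3\}$, no
scheduler is efficient with loss $c/(\sqrt K\,\phi_d(K))$ unless $\mathrm{NP}=\mathrm{RP}$.
This holds even if all bands have the same range, $b=1$, and the scheduler is centralized and
knows $\lambda$.
\end{theorem}

Together with Theorem~\ref{thm:alg}, this gives our main result.

\begin{corollary}
If $\mathrm{NP}\ne\mathrm{RP}$, then for every $K\ge1$,
\[
\frac{c}{\sqrt K}\le\eta_3^*(K)\le\sqrt{\frac2{\pi K}},\qquad
\frac{c}{\sqrt K(\log2K)^{3/4}}\le\eta_2^*(K)\le\sqrt{\frac2{\pi K}} .
\]
\end{corollary}

Theorem~\ref{thm:hard} is proved in Appendices~\ref{app:hard} and~\ref{app:signs}. The hard
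networks have many bands, dense clusters of nodes, and permitted lists that vary between nodes.

\begin{remark}[On the proof of Theorem~\ref{thm:hard}]
The intuition is as follows. Place the links of a band on a lattice. The band is fully used in
either of its two checkerboard patterns, so it stores one bit. A node shared by about $2K$
bands is fully used only if their patterns are balanced there. We make it NP-hard to avoid a
typical imbalance of order $\sqrt K$. A scheduler may respond by switching the pattern of a
band in a region of side $\ell$. This wastes about $\ell^{d-1}$ links on the boundary. If the
nodes are wired with sufficiently irregular signs, it gains about $\ell^{d/2}$ inside. For
$d=3$ the cost dominates. For $d=2$ the two have the same order, and optimizing the shape of
the region accounts for the logarithm in our bound.
\end{remark}

\subsection{Transient Backlog}

Call a distributed scheduler {\em $B$-limited} if it has two properties. First, at time $0$ a
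node knows nothing about the permitted bands and links of nodes outside its own hops. It may
know all positions, all arrival rates and a common random string. Second, all that a node sends
or observes in a slot, including the bands that it tunes to, is described by $B$ bits. Payloads
that the scheduler neither reads nor alters are not counted. Computation is unrestricted.

\begin{theorem}\label{thm:warm}
There is an absolute constant $c'>0$ with the following property. Let $\alpha\in(0,1]$,
$K\ge1$, and let $M$ be large. For every $B$-limited scheduler there are a network with $M$
bands, $H=\lceil M/3\rceil$ and $b=1$, and arrivals with $\lambda\in\alpha\Lambda$, such that
\[
\sup_t\Ex Q_{tot}(t)\ge\frac{\alpha H}{2}\Big\lfloor\frac{c'\alpha^2M}{B}\Big\rfloor .
\]
\end{theorem}

The proof is in Appendix~\ref{app:warm}. Thus the factor $M$ in~\cite{cdns} can be removed from
the long-run backlog, but a factor $M/B$ remains in the peak.

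\section{Conclusion}

Under isotropic propagation, and assuming $\mathrm{NP}\ne\mathrm{RP}$, sharing $K$ radios among
many bands costs an efficient scheduler a worst-case fraction $\Theta(1/\sqrt K)$ of the
throughput in space. A distributed MAC attains this order with constant overhead and constant
long-run backlog per hop. In the plane a gap of $\bO(\log^{3/4}2K)$ remains. We have not
determined the best constant for any fixed $K$.

\appendices

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

The overhead and computation were accounted for above. Fix a hop $h$, and put
$\nu=\lambda_h+\zeta\le2b$ and $\omega=\epsilon\nu/16$.

{\bf Good epochs.} Call epoch $e\ge2$ {\em good} if, in epoch $e-2$, every hop in every region
containing $h$ was measured with error at most $\zeta$. Otherwise call it {\em bad}. These events
are i.i.d.\ over $e\ge2$, and each is decided before its epoch starts. By Hoeffding's inequality,
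an epoch is bad with probability $p\le2Nn\exp(-2\zeta^2T/b^2)$. Our choice of $T$ gives
$\zeta^2T/b^2\ge\sqrt{C_0T}/48^2$ and $Nnb^2/\omega=\bO(T)$. Hence, for $C_0$ large,
\begin{equation}\label{eq:p}
b^2Tp/\omega\le1/2 .
\end{equation}

Consider a good epoch and a region containing $h$. On its hops,
$x\le\gamma_K^{-1}(1+\epsilon/2)(\lambda+3\zeta\one)$. We have
$\lambda/\gamma_K\in(1-\epsilon)\Lambda'$. Serving one hop at a time shows $\one/n\in\Lambda'$,
so $3\zeta\one/\gamma_K\in(\epsilon/4)\Lambda'$ by \eqref{eq:gamma}. Since
$(1+\epsilon/2)(1-3\epsilon/4)\le1-d/N$, Lemma~\ref{lem:region} applies. Moreover
$(1+\epsilon/2)\nu\le\gamma_Kx_h$ and $x_h\le18\nu$. The shift of Step~4 cuts $h$ with
probability at most $d/N\le\epsilon/6$. So in a slot of a good epoch, conditionally on the past,
\[
\Ex D_h\ge(1-\epsilon/6)(1+\epsilon/2)\nu\ge\lambda_h+4\omega,\qquad \Ex D_h^2=\bO(b\nu).
\]

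{\bf Splitting the queue.} In such a slot let $D'$ be $D_h$ multiplied by the factor in $[0,1]$
that makes its conditional mean $\lambda_h+4\omega$, and set $\xi=A_h-D'+3\omega$. In all other
slots set $\xi=-\omega$. In every slot, conditionally on the past,
\begin{equation}\label{eq:xi}
\xi\le2b,\qquad\Ex\xi=-\omega,\qquad\Ex\xi^2=\bO(b\omega/\epsilon).
\end{equation}
Since $b+4\omega\le2b$, we also have
\[
A_h-D_h\le\xi+\big(2b\one_{\{e\text{ bad}\}}-2\omega\big)+\big(2b\one_{\{e\le1\}}-\omega\big).
\]
Let $Z_1,Z_2,Z_3$ start at zero and follow $Z\leftarrow[Z+\text{increment}]^+$ with these three
increments. By induction, $q_h\le Z_1+Z_2+Z_3$.

{\bf Bounding the parts.} Take $\theta=c_0\epsilon/b$ with $c_0$ a small absolute constant. By
\eqref{eq:xi} and $e^z\le1+z+z^2$ for $z\le1$, the conditional mean of $e^{\theta\xi}$ is at most
$1-\theta\omega/2$. Let $f(z)=e^{\theta z}-1-\theta z$. Then $f(z^+)\le f(z)$ for all $z$, and
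$\theta^2z^2/2\le f(z)\le e^{\theta z}$ for $z\ge0$. Therefore
\begin{align*}
\Ex f(Z_1(t+1))&\le\Ex f(Z_1(t))-\tfrac12\theta\omega\,\Ex e^{\theta Z_1(t)}+\theta\omega\\
&\le(1-\theta\omega/2)\,\Ex f(Z_1(t))+\theta\omega .
\end{align*}
So $\Ex f(Z_1(t))\le2$ and $\Ex Z_1(t)\le2/\theta$ for all $t$.

The increments of $Z_2$ are constant within an epoch. From epoch $2$ on, its values at epoch
boundaries follow the same recursion with i.i.d.\ increments. By \eqref{eq:p} these have mean at
most $-\omega T$, and their variance is at most $4b^2T^2p$. Kingman's bound~\cite{kingman} says
that the expectation of such a process is at most the variance divided by twice the absolute
mean, here $2b^2Tp/\omega$. The current epoch adds at most $2bTp$ in expectation. By
\eqref{eq:p}, $\Ex Z_2(t)\le2$.

Finally, $Z_3(t)\le4bT$ always, and $Z_3(t)=0$ for $t\ge2T+4bT/\omega$. Since
$\omega\ge\epsilon\zeta/16$, both parts of the theorem follow.\hfill$\blacksquare$

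\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We first derive the theorem from the hardness of testing membership in $\Lambda$.

\begin{lemma}\label{lem:gap}
For every $K\ge1$ and $d\in\{2,3\}$ there is a rational $\eta_0=\Omega(1/(\sqrt K\phi_d(K)))$
for which the following is NP-hard. Given a network with one common range and unit rates, and
$\lambda^*\in\{\frac13,\frac12,1\}^H$, distinguish $\lambda^*\in\Lambda$ from
$(1-\eta_0)\lambda^*\notin\Lambda$.
\end{lemma}

Suppose a scheduler is efficient with loss $\eta_0/2$. Simulate it for $t$ slots with Bernoulli
arrivals of mean $(1-\eta_0/2)\lambda^*$. Accept if it outputs schedules whose average service is
at least $(1-\eta_0)\lambda^*$. In the second case of the lemma this never happens. In the first
case, hop $h$ is offered at least $\sum_{\tau<t}A_h(\tau)-q_h(t)$ units of service. So rejection
requires
\[
Q_{tot}(t)+\sum_h\Big|\sum_{\tau<t}A_h(\tau)-\lambda_ht\Big|\ge\eta_0t/6 .
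\]
The left side has mean at most $\mathrm{poly}(s)+H\sqrt t$. For a polynomial $t$, Markov's
inequality bounds the probability of rejection by $1/4$. Rejecting runs that exceed four times
the bound on the expected running time adds at most $1/4$. Hence $\mathrm{NP}=\mathrm{RP}$.

It remains to prove Lemma~\ref{lem:gap}. For a box $\cQ\subset\Z^d$ and $f:\cQ\to\R$, let
$\TV(f)$ be the sum of $|f(p)-f(p')|$ over adjacent pairs in $\cQ$. For $y:\cQ\to\R^m$, let
$\TV(y)=\sum_i\TV(y_i)$. The next lemma is proved in Appendix~\ref{app:signs}.

\begin{lemma}\label{lem:signs}
For each $\delta\in(0,1)$ there are $c_\delta>0$ and integers $J,m_0$ with the following
property. Let $d\in\{2,3\}$ and let $m\ge m_0$ be a power of $8$. There are a box
$\cQ\subset\Z^d$ and vectors $a_p^k\in\{\pm1\}^m$, for $p\in\cQ$ and $1\le k\le J$, such that
\begin{equation}\label{eq:Phi}
\Phi(y):=\sum_{k=1}^J\sum_{p\in\cQ}|\ip{a_p^k}{y(p)}|+\phi_d(m)\TV(y)\ \ge\ c_\delta\sqrt m\,|\cQ|
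\end{equation}
for every $y:\cQ\to[-1,1]^m$ with $\sum_p\|y(p)\|_1\ge\delta m|\cQ|$.
\end{lemma}

In both constructions below, every hop has its own transmitter, which is permitted only one band.
Receivers are permitted the bands of their hops. So each hop has exactly one link, of rate $1$. A
{\em padding hop} at a receiver is a very short hop on a new band of its own, with
$\lambda_h^*=1$. If $(1-\eta)\lambda^*\in\Lambda$, then there is a random schedule with
\begin{equation}\label{eq:marg}
\Pr(h\text{ is active})\ge(1-\eta)\lambda_h^*\quad\text{for all }h .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:gap} for large $K$}

We reduce from set splitting. An instance is a family $\mathcal F$ of four-element subsets of a
set $X$, with each element in at most three of them. A signing $x\in\{\pm1\}^X$ {\em balances}
$F\in\mathcal F$ if $\sum_{v\in F}x_v=0$. There is $\delta_0>0$ for which it is NP-hard to
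distinguish instances where some signing balances all sets from those where every signing leaves
at least a fraction $\delta_0$ unbalanced (\cite[Lemma~3.2]{sz}, based on~\cite{gur}).

Apply Lemma~\ref{lem:signs} with $\delta=\delta_0/4$. Let $K\ge16m_0$, and let $m$ be the largest
power of $8$ with $2m\le K$. Then $m>K/16$. The box and the signs depend only on $K$ and $d$, so
they are constants of the reduction.

{\bf The network.} A {\em test} is a pair $(F,k)$ with $F\in\mathcal F$ and $1\le k\le J$. A set
meets at most eight others. So we can greedily give the tests colors in $\{0,\dots,\chi-1\}$,
$\chi=9J$, such that distinct tests with intersecting sets have different colors. For $p\in\cQ$
and a color $c$, write $p^c=(\chi p_1+c,p_2,\dots,p_d)$. These points fill a box $\cQ'$.

There is a band $(v,i)$ for each $v\in X$ and $1\le i\le m$. It has one {\em ordinary} hop at
every point of $\cQ'$, with $\lambda_h^*=1/2$. For each test $(F,k)$, of color $c$, and each
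$p\in\cQ$, put two receivers at $p^c$. We call them {\em hubs} and label them $+1$ and $-1$. For
$v\in F$, the hop of band $(v,i)$ at $p^c$ ends at the hub labeled $a_{p,i}^k$. This is
unambiguous, because $v$ belongs to at most one test of each color. Every other ordinary hop has
its own receiver. A hub whose label occurs $u$ times in $a_p^k$ has $4u$ ordinary hops. Give it
$K-2u\ge0$ padding hops, so that $\lambda^*$ sums to $K$ at the hub.

Place all nodes within $1/100$ of their lattice points and let the range be $6/5$. Two hops then
interfere exactly when they use the same band at adjacent points. The size of the network is
polynomial in that of the instance.

{\bf Completeness.} Let $x$ balance all sets, and write $|z|$ for the coordinate sum of
$z\in\cQ'$. For each sign $\varsigma\in\{\pm1\}$, activate all padding hops, and activate the hop
of $(v,i)$ at $z$ when $(-1)^{|z|}x_v=\varsigma$. No two of these hops interfere. Each hub has
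exactly $2u$ active ordinary hops, so it uses $K$ radios. The two schedules average to
$\lambda^*$.

{\bf Soundness.} Suppose every signing leaves a fraction $\delta_0$ unbalanced, and take a random
schedule satisfying \eqref{eq:marg}. Define the spin $s_{v,i}(z)$ to be $(-1)^{|z|}$ if the hop of
$(v,i)$ at $z$ is active, and $-(-1)^{|z|}$ otherwise. For $F\in\mathcal F$, define
$y^F:\cQ\to[-1,1]^m$ by
\[
y_i^F(p)=\frac14\sum_{v\in F}s_{v,i}(p^0).
\]

We first bound $\Ex\Phi(y^F)$ from above. Adjacent hops of a band are never both active, so their
spins differ only when both are idle. By \eqref{eq:marg} this has probability at most $\eta$.
Hence
\begin{equation}\label{eq:near}
\Ex|s_{v,i}(z)-s_{v,i}(z')|\le2\chi\eta\quad\text{whenever }\|z-z'\|_1\le\chi .
\end{equation}
As $\cQ$ has at most $3|\cQ|$ adjacent pairs and $2m\le K$, we get
$\Ex\TV(y^F)\le3\chi\eta K|\cQ|$.

At a hub, \eqref{eq:marg} shows that the expected number of idle radios is at most $\eta K$, and
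so is the expected number of idle padding hops. The number of active ordinary hops equals $2u$,
minus the idle radios, plus the idle padding hops. Its expected distance from $2u$ is therefore at
most $2\eta K$. So the sum of the $4u$ spins at the hub has expected absolute value at most
$4\eta K$. The difference between the spin sums at the two hubs of test $(F,k)$ at $p^c$ is
$\sum_ia_{p,i}^k\sum_{v\in F}s_{v,i}(p^c)$. Moving from $p^c$ to $p^0$ by \eqref{eq:near} gives
$\Ex|\ip{a_p^k}{y^F(p)}|\le(2+\chi)\eta K$. Altogether,
\begin{equation}\label{eq:upper}
\Ex\Phi(y^F)\le\big(J(2+\chi)+3\chi\phi_d(m)\big)\,\eta K|\cQ| .
\end{equation}

For the lower bound, fix any outcome of the schedule. For each $i$ and $p$, the signing
$v\mapsto s_{v,i}(p^0)$ has $|y_i^F(p)|\ge1/2$ for at least a fraction $\delta_0$ of the sets $F$.
Thus the numbers $\sum_p\|y^F(p)\|_1/(m|\cQ|)$ lie in $[0,1]$ and have average at least $2\delta$
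over $F$. At least a fraction $\delta$ of them are at least $\delta$. By Lemma~\ref{lem:signs},
the average of $\Phi(y^F)$ over $F$ is at least $\delta c_\delta\sqrt m|\cQ|$. Comparing with
\eqref{eq:upper} and using $K/16<m\le K$ gives $\eta=\Omega(1/(\sqrt K\phi_d(K)))$, with an
absolute constant. Take $\eta_0$ slightly below this bound.

\subsection{Proof of Lemma~\ref{lem:gap} for $K<16m_0$}

Any constant gap suffices here. There is $\delta_1>0$ for which it is NP-hard to distinguish
$3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring leaves at
least a fraction $\delta_1$ of the edges monochromatic~\cite{fhks}. Given such a graph, greedily
label its edges by $0,\dots,8$ so that edges sharing a vertex have different labels.

Take $27$ equally spaced points on a circle. Choose the range strictly between the distances of
two steps and three steps, and place nodes at rational positions very close to these points. Each
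vertex gets a band with one hop at each point, and $\lambda_h^*=1/3$. For an edge with label $c$,
the hops of its two vertices share a receiver at each of the points $3c,3c+1,3c+2$. Each shared
receiver gets $K-1$ padding hops.

Let $f$ be a proper $3$-coloring. For $r=0,1,2$, activate all padding hops, and let the band of
$v$ use the points congruent to $f(v)+r$ modulo $3$. These three schedules average to $\lambda^*$.

Conversely, assume \eqref{eq:marg}. A band has at most nine active hops, and it has nine only if
they form a residue class modulo $3$. It has nine with probability at least $1-9\eta$. In that case
color its vertex by the class, and otherwise color it arbitrarily. An edge can be monochromatic
only if one of its two bands has fewer than nine active hops, or one of its $3(K-1)$ padding hops
is idle. This has probability at most $(18+3K)\eta$. So in the second case of the coloring
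problem, $\eta\ge\delta_1/(18+3K)$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:signs}}\label{app:signs}

In this appendix $g$ is a standard Gaussian vector, $\circ$ is the coordinatewise product, and
inner products on $\cQ$ are unnormalized sums. Constants may depend on $\delta$ but not on $m$.

\subsection{Three dimensions}

We will bound the first term of \eqref{eq:Phi} by pairing it with a bounded test function. The
test function must correlate with the contribution of the mean of $y$. It must also have small
sums against each coordinate of the sign vectors on every dyadic cube, so that local changes of
$y$ have little effect.

{\bf Test functions.} Write $m=8^L$ and let $\cQ=\{0,\dots,2^L-1\}^3$, so $|\cQ|=m$. Let
$w_1,\dots,w_m:\cQ\to\{\pm1\}$ be the Walsh functions, that is, the parities of the subsets of the
$3L$ binary digits of a point. The map $u\mapsto\psi_u=m^{-1/2}\sum_iu_iw_i$ is an isometry from
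$\R^m$ to $\R^{\cQ}$.

A dyadic cube $P$ of level $r$ has side $2^r$. Up to sign, the restrictions of the $w_i$ to $P$ are
the $8^r$ Walsh functions of $P$. Hence the vectors $8^{-r/2}w_i\one_P$, over all $i$ and all $P$
of level $r$, form an orthonormal basis $\mathcal B_r$ after we identify vectors equal up to sign.
Put $\theta_r=\theta2^{r/4}$ for $r<L$ and $\theta_L=\theta$, and define
\[
U=\{u\in\R^m:\ |\ip{\psi_u}{e}|\le\theta_r\text{ for all }e\in\mathcal B_r,\ 0\le r\le L\}.
\]
Levels $0$ and $L$ give $\|\psi_u\|_\infty\le\theta$ and $\|u\|_\infty\le\theta$ for $u\in U$. By
\v Sid\'ak's inequality~\cite{sidak}, the Gaussian measure of an intersection of symmetric slabs is
at least the product of their measures. We can therefore fix $\theta\ge1$, independently of $L$, so
that
\begin{equation}\label{eq:sidak}
\Pr(g\in U)\ge\prod_{r=0}^L\Pr(|g_1|\le\theta_r)^m\ge e^{-\delta^2m/64}.
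\end{equation}

Let $f_P$ denote the mean of $f$ on a cube $P$. If $P$ has side $\ell$, then
\begin{equation}\label{eq:poinc}
\sum_{p\in P}|f(p)-f_P|\le\frac\ell2\,\TV(f|_P).
\end{equation}
On a path this follows by writing $f$ as a sum of step functions, and on a cube by averaging one
coordinate at a time. Let $P^+$ be the dyadic parent of $P$. Then
$f-f_{\cQ}=\sum_P(f_P-f_{P^+})\one_P$, summed over the dyadic cubes of level below $L$. Applying
\eqref{eq:poinc} to the parents shows that the sum of $|f_P-f_{P^+}|$ over level $r$ is at most
$4^{-r}\TV(f)$. For $u\in U$ we have $|\ip{\psi_uw_i}{\one_P}|\le\theta_r8^{r/2}$. Therefore
\begin{equation}\label{eq:flat}
|\ip{\psi_uw_i}{f-f_{\cQ}}|\le\theta\sum_{r\ge0}2^{-r/4}\,\TV(f)\le7\theta\,\TV(f)
\qquad(u\in U,\ 1\le i\le m).
\end{equation}

{\bf Correlation with one vector.} Define the norm $\|v\|_U=\max_{u\in U}\ip uv$, which is at most
$\theta\|v\|_1$. Let $Z=\{z\in[-1,1]^m:\|z\|_1\ge\delta m/2\}$. Maurey's
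inequality~\cite{maurey} states that $\Ex\exp(\mathrm{dist}(g,U)^2/4)\le1/\Pr(g\in U)$. With
\eqref{eq:sidak} and Jensen's inequality it gives $\Ex\,\mathrm{dist}(g,U)^2\le\delta^2m/16$. For
$z\in Z$, testing against the point of $U$ nearest to $g$ yields
\[
\Ex\|g\circ z\|_U=\Ex\big\|g\circ|z|\big\|_U
\ge\|z\|_1-\Ex\big[\|g\|_2\,\mathrm{dist}(g,U)\big]\ge\delta m/4 .
\]
Choose $\tau$ with $\theta\,\Ex(|g_1|-\tau)^+\le\delta/8$, and let $g'$ be $g$ clipped to
$[-\tau,\tau]^m$. Then $\Ex\|g'\circ z\|_U\ge\delta m/8$. Rounding the coordinates of $g'/\tau$
independently gives a uniform $\sigma\in\{\pm1\}^m$ with $\Ex[\sigma\mid g']=g'/\tau$. By
convexity,
\[
\Ex\|\sigma\circ z\|_U\ge c_1m,\qquad c_1=\delta/(8\tau).
\]

{\bf Correlation with all vectors.} Take independent uniform $\sigma^1,\dots,\sigma^J$ and let
$G(z)=J^{-1}\sum_k\|\sigma^k\circ z\|_U$. Changing one sign changes $G(z)$ by at most $2\theta/J$.
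By the bounded differences inequality,
\[
\Pr\big(G(z)<c_1m/2\big)\le\exp\big(-c_1^2Jm/(8\theta^2)\big)\qquad(z\in Z).
\]
The set $Z$ contains a net of radius $c_1/(4\theta)$ in the maximum norm with at most
$\lceil8\theta/c_1\rceil^m$ points, and $G$ is $\theta m$-Lipschitz in that norm. For a large
constant $J$, a union bound gives signs with $G(z)\ge c_1m/4$ on all of $Z$. Fix them, and set
$a_{p,i}^k=\sigma_i^kw_i(p)$.

{\bf Conclusion.} Let $y$ be as in the lemma. If $\TV(y)\ge m^{3/2}$, then \eqref{eq:Phi} holds.
Otherwise let $z$ be the mean of $y$ over $\cQ$. By \eqref{eq:poinc},
$\sum_p\|y(p)-z\|_1\le m^{11/6}\le\delta m^2/2$ for large $m$, so $z\in Z$. Choose $k$ and $u\in U$
with $\ip u{\sigma^k\circ z}\ge c_1m/4$. Since $\ip{\psi_u}{w_i}=\sqrt m\,u_i$, inequality
\eqref{eq:flat} gives
\[
\theta\sum_p|\ip{a_p^k}{y(p)}|\ \ge\ \sum_i\sigma_i^k\ip{\psi_uw_i}{y_i}
\ \ge\ \sqrt m\,\ip u{\sigma^k\circ z}-7\theta\,\TV(y).
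\]
Hence $\Phi(y)\ge c_1m^{3/2}/(28\theta)$, as required.

\subsection{Two dimensions}

Let $\cQ=\{1,\dots,m\}^2$. For $f:\cQ\to[-1,1]$, let $\TV_0(f)$ be the total variation on $\Z^2$ of
its extension by zero. Then $\TV_0(f)\le\TV(f)+4m$ and $\TV_0(f)\le4m^2$. For $g\in\R^{\cQ}$ put
\[
W=\max_{\emptyset\ne A\subseteq\cQ}\frac{|\sum_{p\in A}g_p|}{|\partial A|},
\]
where $\partial A$ is the edge boundary in $\Z^2$. The Leighton--Shor bound, in the form
of~\cite[Proposition~2.2 and (11)]{dw}, states that for an absolute constant $C_1$,
\[
\Pr\big(W>C_1(\log m)^{3/4}+u\big)\le2e^{-u^2/2}\qquad(u>0).
\]
It is given there for connected sets. It extends to all sets because their components have disjoint
edge boundaries.

Let $W_0=C_1(\log m)^{3/4}+2\sqrt{\log m}$, so that $\Ex(W-W_0)^+\le2/m^2$. Integrating over the
level sets of $f$ gives $\ip gf\le W\,\TV_0(f)$. Let $\xi$ be the vector of signs of $g$, so
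$\Ex[g\mid\xi]=\sqrt{2/\pi}\,\xi$, and let $\rho=\sqrt{\pi/2}\,W_0$. By Jensen's inequality,
\begin{equation}\label{eq:width}
\Ex\sup_f\big\{\ip\xi f-\rho\TV_0(f)\big\}\le\sqrt{\pi/2}\cdot4m^2\,\Ex(W-W_0)^+\le11 .
\end{equation}

Choose the vectors $a_p\in\{\pm1\}^m$ independently and uniformly, and let $\varepsilon_p$ be
further independent uniform signs. Write $\mu(v)=\Ex|\ip{a_p}v|$. With suprema over all
$y:\cQ\to[-1,1]^m$,
\begin{align*}
&\Ex\sup_y\Big\{\sum_p\big[\mu(y(p))-|\ip{a_p}{y(p)}|\big]-2\rho\TV_0(y)\Big\}\\
&\qquad\le2\,\Ex\sup_y\Big\{\sum_p\varepsilon_p|\ip{a_p}{y(p)}|-\rho\TV_0(y)\Big\}\\
&\qquad\le2\,\Ex\sup_y\Big\{\sum_p\varepsilon_p\ip{a_p}{y(p)}-\rho\TV_0(y)\Big\}\ \le\ 22m .
\end{align*}
The first step is symmetrization with an independent copy of the $a_p$. The second is the
contraction principle~\cite{lt}, applied to one $p$ at a time. It allows the penalty term, because
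for bounded functions $\alpha$ and $\beta$,
\[
\Ex\sup_y\{\varepsilon|\alpha(y)|+\beta(y)\}
\le\tfrac12\sup_{y,y'}\{|\alpha(y)-\alpha(y')|+\beta(y)+\beta(y')\}
=\Ex\sup_y\{\varepsilon\alpha(y)+\beta(y)\}.
\]
In the last step the supremum separates over the $m$ coordinates of $y$, and \eqref{eq:width}
applies to each.

Fix vectors $a_p$ for which the first supremum is at most $22m$. Khintchine's inequality gives
$\mu(v)\ge\|v\|_2/\sqrt3\ge\|v\|_1/\sqrt{3m}$. So for $y$ as in the lemma and $m$ large,
\[
\sum_p|\ip{a_p}{y(p)}|+2\rho\TV(y)\ge\frac{\delta m^{5/2}}{\sqrt3}-8\rho m^2-22m
\ge\frac\delta2\sqrt m\,|\cQ| .
\]
Since $\rho=\bO(\phi_2(m))$, taking $a_p^k=a_p$ for all $k$ proves
\eqref{eq:Phi}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:warm}}\label{app:warm}

Take $H$ node-disjoint hops, with all nodes within range of each other on every band. Let
$k=\lfloor\alpha M/24\rfloor$. Choose uniformly a set of $2k$ {\em common} bands, and outside it a
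distinct {\em private} band for each hop. The two ends of a hop are permitted its private band and
an independent uniform set of $k-1$ common bands. All private bands can be used at once, so
Bernoulli arrivals of mean $\alpha$ have $\lambda\in\alpha\Lambda$.

Let $t=\lfloor c'\alpha^2M/B\rfloor$. We claim that each hop $h$ uses its private band in the first
$t$ slots with probability less than $\alpha/4$. We use the following theorem~\cite{razborov}. If
Alice and Bob hold $X,Y\subseteq\{1,\dots,k\}$ with $|X\cap Y|\le1$, then deciding with error $1/3$
whether the sets intersect requires $\Omega(k)$ bits, even with public randomness.

Put $f=M-2k-(H-1)\ge k$. Divide the bands into four blocks of sizes $k$, $k$, $f$ and $H-1$. The
first block is the ground set of $X$ and $Y$. Alice pads $X$ to size $k$ from the second block and
takes the result as the list of $h$. Bob pads $Y$ from the third block to a set $Y'$ of size $f$. He
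gives the bands of the fourth block to the other hops as private bands. He declares the $2k$ bands
outside $Y'$ and the fourth block to be common, and samples the remaining lists. Both players
relabel the bands by a public uniform permutation. The list of $h$ meets $Y'$ exactly in $X\cap Y$.
When $X$ and $Y$ intersect, the network has the distribution described above.

Alice simulates the two ends of $h$ and Bob simulates all other nodes, with arrivals drawn publicly.
This takes $\bO(B)$ bits per slot. If $h$ transmits on a band of $Y'$, Bob knows that the sets
intersect. If the claim failed, $\lceil8/\alpha\rceil$ independent repetitions would solve the
problem with $\bO(Bt/\alpha)=\bO(c'k)$ bits. This is impossible for small $c'$.

Each band carries at most one packet per slot. The common bands carry at most $2kt\le\alpha Ht/4$
packets in the first $t$ slots. By the claim, the private bands carry at most $\alpha Ht/4$ in
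expectation. The expected number of arrivals is $\alpha Ht$. So $\Ex Q_{tot}(t)\ge\alpha Ht/2$ for
the random network, and hence for some fixed network.\hfill$\blacksquare$

\end{document}
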